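# Unsupervised Cost-Sensitive Online Prediction Without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses how far to go in a cascade of $K$ sensors and never sees a label. For i.i.d. samples satisfying a dominance condition, this problem is known to reduce to a bandit with side observations. We remove the i.i.d. assumption and improve the regret bounds that the reduction provides.

A single policy, which does not know the horizon $T$, has regret $O(\sqrt{DT})$ on every sequence satisfying dominance. Here $D$ is the total cost of the sensors after the first, and the bound has no dependence on $K$ and no logarithm. On i.i.d. samples the same policy has regret $O(\Gamma\ln T)+O(1)$, for an explicit function $\Gamma$ of the costs and error rates. When $D\le1/4$ and the first sensor is no worse than a coin toss, both bounds are optimal up to universal constants. For two sensors, a second policy attains the exact Lai–Robbins constant while keeping regret $O(\sqrt{T\ln T})$ on every sequence.

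## 1 Introduction

Accurate sensors tend to be expensive. A screening or diagnostic system therefore runs its cheap sensors first and must decide whether the later ones are worth their price. Often nobody reports the correct answer afterwards, so the only evidence is how often the sensors disagree.

The inputs to such a system need not be stationary. Threats at a checkpoint adapt to the screening, patient populations shift, and wireless channels fade. A policy should be safe under these changes and should still learn quickly when nothing changes.

The manuscript [1] formulates this task as the Sensor Acquisition Problem (SAP); see also [2]. It assumes i.i.d. samples and *dominance*: once a sensor is right, all later sensors are right. Its main theorem converts SAP into a stochastic bandit with a side-observation graph, from which logarithmic regret follows.

That conversion discards useful structure. Under dominance the predictions change at most once along the cascade. Our main result, Theorem 2, uses this fact to obtain the optimal order of regret on arbitrary sequences and on i.i.d. samples with one policy. Theorem 1 obtains the exact i.i.d. constant for two sensors, and Theorem 3 allows contexts.

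**Related Work:** The table compares orders of regret under dominance. Here $\Delta_k$ is the gap of action $k$, $\Delta_{\min}$ is the least positive gap, $k^*$ is the best action, and $c_k$ is the cost of sensor $k$.

| | Arbitrary sequences | Coefficient of $\ln T$, i.i.d. samples |
|---|---|---|
| Verma et al. [3] | not covered | $\sum_{k>k^*}1/\Delta_k$ |
| Cesa-Bianchi et al. [4] | $\sqrt T\,\mathrm{polylog}\,T$ | not covered |
| Dann, Wei and Zimmert [5] | $\sqrt T\ln K$ | $(\ln K)^2/\Delta_{\min}$ |
| Theorem 2 | $\sqrt{DT}$ | $\Gamma=\sum_{k>k^*}c_k/\min_{j\ge k}\Delta_j$ |

The results of [4, 5] concern more general feedback models and apply through Lemma 1 below. To our knowledge, [5] gives the best earlier guarantee covering both columns. Note that $\Gamma\le D/\Delta_{\min}$.

Several of our tools are borrowed. Tsallis regularization and the self-bounding argument are as in Zimmert and Seldin [6], and Erez and Koren [7] regularize groups of arms. Multiscale methods for one-sided problems appear in [4, 8]. Without regularization, our sampling rule becomes a form of inverse gap weighting [9]. The two-sensor policy combines coin betting [10] with likelihood-based randomization in the spirit of [11].

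**Structure of paper:** Sections 2–4 give the model and background. Section 5 states the main results, and Section 6 treats contexts. Proofs are in the appendices.

## 2 Sensor Acquisition Problem

In round $t$ the environment fixes a label $Y_t\in\{0,1\}$ and predictions $\hat Y_t^1,\dots,\hat Y_t^K\in\{0,1\}$. These may depend on the learner's earlier actions. The learner then draws $a_t\in[K]$, sees $\hat Y_t^1,\dots,\hat Y_t^{a_t}$, and suffers the unobserved loss $L_t(a_t)$, where

$$L_t(k)=\mathbf 1\{\hat Y_t^k\ne Y_t\}+\sum_{j\le k}c_j .$$

The costs $c_j\ge0$ are known. As in [1], the regret is

$$R_T=\mathbb E\sum_{t=1}^T L_t(a_t)-\min_k\mathbb E\sum_{t=1}^T L_t(k).$$

For i.i.d. samples, let $\gamma_k=\Pr\{\hat Y_t^k\ne Y_t\}$, let $k^*$ minimize $\mathbb EL_t(k)$, and put $\Delta_k=\mathbb E[L_t(k)-L_t(k^*)]$.

## 3 When is SAP Learnable on Arbitrary Sequences?

Without an assumption linking predictions to labels, linear regret is unavoidable even for i.i.d. samples [1]. We keep the assumption of [1] throughout.

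**Assumption 1 (Dominance).** *In every round, $\hat Y_t^i=Y_t$ implies $\hat Y_t^j=Y_t$ for all $j>i$.*

Put $d_1=0$ and $d_k=c_2+\dots+c_k$. Let $\tau_t$ be the first sensor that disagrees with sensor 1, with $\tau_t=\infty$ if there is none.

**Lemma 1.** *For all $t$ and $k$, $\;g_t(k):=L_t(1)-L_t(k)=\mathbf 1\{\tau_t\le k\}-d_k$.*

*Proof.* If sensor 1 is right, all sensors are right and $\tau_t=\infty$. Otherwise a sensor is right exactly when it disagrees with sensor 1. By dominance, these are the sensors $k\ge\tau_t$. ∎

Regret can thus be computed from the gains $g_t$, and action $k$ reveals $\tau_t$ whenever $\tau_t\le k$.

An action with $d_k\ge1$ never beats action 1, and an action with $d_k=d_{k+1}$ never beats action $k+1$. A policy can skip such actions, so from now on we assume

$$0=d_1<d_2<\dots<d_K=D<1,\qquad K\ge2 .$$

Call an i.i.d. instance *symmetric* if $Y_t$ is a fair coin independent of which sensors err. Every vector $\gamma_1\ge\dots\ge\gamma_K$ of error rates is realized by a symmetric instance, and so is every law of $\tau_t$. In such an instance $\hat Y_t^1$ is a fair coin independent of $\tau_t$.

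## 4 Background on Multi-armed Bandits

### 4.1 MAB with side information

By Lemma 1, action $k$ reveals $g_t(j)$ for all $j\le k$. This is the side-observation graph of [1], and its independence number is one. The bounds quoted from [5] are those for this graph. They hold for general bounded gains and do not use the form of $g_t$.

Call a policy *consistent* if $R_T=o(T^a)$ for all $a>0$ on every i.i.d. instance. We need the following form of the argument of Lai and Robbins [12]. Write $\mathrm{kl}$ for the Bernoulli relative entropy and $N_i=\sum_{t\le T}\mathbf 1\{a_t\ge i\}$.

**Lemma 2.** *Suppose two i.i.d. instances give the same feedback law for every action below $i$. For every other action, suppose the relative entropy of the first feedback law with respect to the second is at most $\kappa$. Suppose all actions $\ge i$ are suboptimal in the first instance and all actions $<i$ are suboptimal in the second. Then every consistent policy has $\liminf \mathbb EN_i/\ln T\ge1/\kappa$ in the first instance.*

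*Proof.* The chain rule and data processing give
$$\kappa\,\mathbb EN_i\ge\mathrm{kl}\big(\Pr\{N_i\le T/2\},\Pr{}'\{N_i\le T/2\}\big).$$
The first probability tends to 1. The second is $o(T^{a-1})$ for every $a>0$. ∎

### 4.2 Special case: 1-armed bandit

Let $K=2$, $c=c_2$ and $\mu=\gamma_1-\gamma_2$. Action 2 reveals $Z_t=\mathbf 1\{\hat Y_t^1\ne\hat Y_t^2\}$, which has mean $\mu$. If $\mu<c$, Lemma 2 shows that on symmetric instances every consistent policy satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{c-\mu}{\mathrm{kl}(\mu,c)}.\tag{1}$$

## 5 Optimal Regret With and Without Stationarity

### 5.1 SAP with two sensors

Suppose action 2 has been played $n$ times and has shown $z$ disagreements. Define

$$\Lambda(x)=\Big(\frac xc\Big)^z\Big(\frac{1-x}{1-c}\Big)^{n-z},\qquad A=\frac1c\int_0^c\frac{c-x}{c(1-c)}\,\Lambda(x)\,dx .$$

The policy plays action 2 with probability $1/(1+A)$.

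**Theorem 1.** *Against every environment satisfying dominance, this policy has*
$$R_T\le\max\Big\{1,\sqrt{2cT\big(1+2\ln(1+T)\big)}\Big\}.$$
*On i.i.d. samples, $R_T\le1$ if $\mu\ge c$. If $\mu<c$, then*
$$R_T\le\frac{c-\mu}{\mathrm{kl}(\mu,c)}\,(\ln T+\ln\ln T)+O(1).$$

So the constant in (1) is compatible with a guarantee on arbitrary sequences.

### 5.2 SAP with more than two sensors

The following policy works for every $K\ge2$. Place sensor $k$ at the point $d_k$, and identify an interval $J$ with the set of sensors in it. For a probability vector $q$ on $[K]$, let $q(J)$ be the mass of that set. For an interval $I=(s,s']$, let $\mathcal D_n(I)$ be its partition into $2^n$ equal left-open intervals.

Define $f_2(x)=2\sqrt x$ and $f_3(x)=\frac94(x^{2/3}-x)$, and for $r\in\{2,3\}$ put

$$F_r^I(q)=\sum_{n\ge0}2^{-2n/3}\sum_{J\in\mathcal D_n(I)}f_r(q(J)).$$

We use one global regularizer, and one regularizer for the sensors beyond each $i\in[K]$:

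$$H_0=F_3^{(-D,D]},\qquad H_i=\sum_{m\ge1}2^{-m/2}F_2^{I_{i,m}},\qquad I_{i,m}=(d_i+2^{-m}D,\;d_i+2^{1-m}D].$$

Let $d=(d_1,\dots,d_K)$, let $u_k\in\mathbb R^K$ be the indicator of $\{k,\dots,K\}$, and let $\beta_t=\sqrt{Dt}$.

**Policy.** Start with $S_0=0\in\mathbb R^K$, $\Psi_0=0$ and $a_0=1$. In round $t$:

1. Set $G_t=S_{t-1}-d$ and $\Psi_t=\Psi_{t-1}+(\beta_t-\beta_{t-1})(H_0+H_{a_{t-1}})$. Define the potential $\Phi_t(G)=\max_q\{\langle q,G\rangle+\Psi_t(q)\}$, where $q$ ranges over probability vectors.
2. For each $k$, let $P_{t,k}>0$ solve
$$\Phi_t(G_t+u_k/P_{t,k})=\Phi_t(G_t)+1.\tag{2}$$
3. Draw $a_t$ so that $\Pr\{a_t\ge k\}=P_{t,k}$ for all $k$.
4. If $\tau_t\le a_t$, set $S_t=G_t+u_{\tau_t}/P_{t,\tau_t}$. Otherwise set $S_t=G_t$.

Appendix B checks that these steps are well defined. By (2), each observed disagreement raises the potential by exactly the accuracy that the learner gains from it. The positions of the disagreements therefore cancel from the analysis. What remains is the cost of exploration, an integral along the cost axis that can be bounded independently of $K$.

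**Theorem 2.** *For every $K$ and all costs, the policy has the following properties.*

*(a) Against every environment satisfying dominance, and for every $T$,*
$$R_T\le150\sqrt{DT}.$$

*(b) On every i.i.d. instance with a unique optimal action $k^*$, and for every $T$,*
$$R_T\le C\,\Gamma\ln T+B,\qquad \Gamma=\sum_{k>k^*}\frac{c_k}{\min_{j\ge k}\Delta_j}.$$
*Here $C$ is universal, and $B$ depends on the instance but not on $T$.*

The next two propositions show that both orders are optimal. Let $R_T^*$ be the minimax regret over sequences satisfying dominance.

**Proposition 1 (Lower bound for arbitrary sequences).** *With $v=D(1-D)$, we have $R_T^*\ge\frac14\min\{vT,\sqrt{vT}\}$.*

**Proposition 2 (Lower bound for i.i.d. samples).** *Let $D\le1/4$. On every symmetric instance with $\gamma_1\le1/2$ and a unique optimal action, every consistent policy has $\liminf R_T/\ln T\ge\Gamma/16$.*

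Always playing $K$ has regret at most $DT$. Hence, for $D\le1/2$,
$$R_T^*=\Theta\big(\min\{DT,\sqrt{DT}\}\big)$$
with universal constants. In this sense a cascade of any length is regret equivalent to the two-sensor cascade of the same total cost. Proposition 2 applies also to policies designed only for i.i.d. samples. Under its conditions, protection against arbitrary sequences therefore costs at most a universal factor in the coefficient of $\ln T$.

**Remark 1.** The constants are not optimized: the proof gives $C=3.2\cdot10^5$, and $B$ may depend on $K$. We do not claim that $\Gamma$ is optimal outside the conditions of Proposition 2. We obtain the exact i.i.d. constant only for two sensors, and there the worst-case bound has an extra factor $\sqrt{\ln T}$.

## 6 Extension to context based prediction

Suppose the learner sees an arbitrary context $x_t$ before acting. It competes with the best of $N\ge2$ given maps from contexts to actions. No model for the error rates is assumed.

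**Theorem 3.** *For every $K$ and $T$, there is a policy whose regret against the best map is at most $\sqrt{2DT\ln N}$ for every environment satisfying dominance.*

## A Proof of Theorem 1

Let $M_t$ be the value of $c^{-1}\int_0^c\Lambda(x)\,dx$ after round $t$, so $M_0=1$. Observing $Z_t$ multiplies $\Lambda(x)$ by $1+\frac{c-x}{c(1-c)}(c-Z_t)$. Hence, with $A$ computed before round $t$,
$$M_t-M_{t-1}=\mathbf 1\{a_t=2\}\,A\,(c-Z_t).$$
Given the past and $Z_t$, the probability of action 1 is $A$ times that of action 2. Therefore
$$\mathbb EM_T-1=\mathbb E\sum_t\mathbf 1\{a_t=1\}(c-Z_t).$$
The right side is minus the regret against action 2. That regret is thus at most 1, which settles the i.i.d. case $\mu\ge c$. The identity also gives $\mathbb EM_T\le1+T$.

Now let $n,z,\Lambda$ take their final values. We use the shrinking argument of [13]. Fix $x_0\in[0,c]$. The points $x=(nx_0+y)/(n+1)$ with $y\in[0,c]$ fill a fraction $1/(n+1)$ of $[0,c]$. Each satisfies $\Lambda(x)\ge(\frac n{n+1})^n\Lambda(x_0)\ge\Lambda(x_0)/e$. So $\Lambda(x_0)\le e(n+1)M_T$, and Jensen's inequality gives

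$$\mathbb E\max_{x\in[0,c]}\ln\Lambda(x)\le1+\ln(1+\mathbb En)+\ln(1+T).\tag{3}$$

The regret against action 1 is $\mathbb E(nc-z)$. If $z<nc$, then
$$\ln\Lambda(z/n)=n\,\mathrm{kl}(z/n,c)\ge\frac{(nc-z)^2}{2cT}.$$
Also $\ln\Lambda(c)=0$ always. Thus (3) gives $\mathbb E(nc-z)_+^2\le2cT(1+2\ln(1+T))$, which proves the first claim.

For i.i.d. samples with $\mu<c$, Wald's identity gives $\mathbb E\ln\Lambda(\mu)=\mathrm{kl}(\mu,c)\,\mathbb En$. By (3), $\mathbb En=O(\ln T)$. Substituting this back into (3) gives $\mathrm{kl}(\mu,c)\,\mathbb En\le\ln T+\ln\ln T+O(1)$. Finally, $R_T=(c-\mu)\mathbb En$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

A *term* is a function $q\mapsto wf_r(q(J))$ with $w>0$, $r\in\{2,3\}$ and $J$ a nonempty set of sensors. Each partition $\mathcal D_n(I)$ has at most $K$ nonempty members, so the weights in $\Psi_t$ are summable. After merging equal sets, $\Psi_t$ is a finite sum of terms. We say that $\Psi_t$ *contains* a function if their difference is zero or a sum of terms.

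A sufficiently fine partition separates all sensors. Hence there is $\omega>0$, depending only on the costs, such that $\Psi_t$ contains $\omega\beta_t\sum_kf_3(q_k)$. Since $f_3$ is strictly concave with infinite slope at zero, the maximizer defining $\Phi_t(G)$ is unique and has positive coordinates for $t\ge1$.

It follows that $h\mapsto\Phi_t(G_t+hu_k)$ is continuous, strictly increasing and unbounded, so (2) has a unique solution. The potential is monotone in each coordinate and satisfies $\Phi_t(G+hu_1)=\Phi_t(G)+h$. Thus $1=P_{t,1}\ge\dots\ge P_{t,K}>0$, and step 3 is valid.

Concavity, applied to each partition, gives

$$0\le H_0\le\frac94\sum_{n\ge0}2^{-2n/3}(2^{n/3}-1)\le5.\tag{4}$$

Similarly, $F_2^I(q)\le2\sum_{n\ge0}2^{-n/6}\sqrt{q(I)}\le19\sqrt{q(I)}$. So for $i\ge1$,

$$0\le H_i(q)\le19\sum_{m\ge1}\sqrt{2^{-m}q(I_{i,m})}\le19.\tag{5}$$

Let $q_t$ be the maximizer at $G_t$, and put $Q_{t,k}=\langle q_t,u_k\rangle$. Evaluating the maximum on the left of (2) at $q_t$ shows that $P_{t,k}\ge Q_{t,k}$.

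Let $p_t$ be the distribution used in step 3. For real $\theta$, define the tails $P_t(\theta)=p_t((\theta,\infty))$ and $Q_t(\theta)=q_t((\theta,\infty))$. The cost of exploration is
$$W_t=\langle p_t-q_t,d\rangle=\int_0^D\big(P_t(\theta)-Q_t(\theta)\big)\,d\theta .$$

**Lemma 3.** $\displaystyle R_T\le\mathbb E\sum_{t=1}^T\Big[W_t+(\beta_t-\beta_{t-1})(H_0+H_{a_{t-1}})(q_t)\Big].$

*Proof.* Given the past and $\tau_t$, the increment $S_t-S_{t-1}$ has mean $g_t$. Hence $\mathbb ES_T(k)=\mathbb E\sum_tg_t(k)$.

By (2), $\Phi_t(S_t)=\Phi_t(G_t)+\mathbf 1\{\tau_t\le a_t\}$, and the indicator equals $g_t(a_t)+d_{a_t}$. Also
$$\Phi_t(G_t)=\langle q_t,S_{t-1}-d\rangle+\Psi_t(q_t)\le\Phi_{t-1}(S_{t-1})-\langle q_t,d\rangle+(\Psi_t-\Psi_{t-1})(q_t).$$
Sum over $t$, use $\Phi_0(0)=0$ and $S_T(k)\le\Phi_T(S_T)$, and take expectations. ∎

### B.2 The cost of exploration

Fix a round and drop the subscript $t$. For a term $wf_r(q(J))$, write $q_J=q(J)$ and $\alpha_J=q_J^{1/r}/w$.

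**Lemma 4.** *(i) Suppose $\Psi$ contains a sum of terms whose sets $J$ partition $\{k,\dots,K\}$. If $\xi\ge0$ satisfies*
$$2\max_J\alpha_J\le Q_k+\xi\qquad\text{and}\qquad2\sum_Jq_J\alpha_J\le\xi Q_k,$$
*then $P_k\le Q_k+\xi$.*

*(ii) For every $k$, $\;P_k(P_k-Q_k)\le(1-Q_k)/(\omega\beta)$.*

*Proof.* Let $B_r(y,x)=f_r(x)+f_r'(x)(y-x)-f_r(y)\ge0$. Since $q$ is an interior maximizer, every probability vector $q'$ satisfies
$$\langle q',G\rangle+\Psi(q')=\Phi(G)-\sum_{\text{terms}}wB_r(q'(J),q_J).$$
Keep only terms whose sets partition a set $U$, and maximize over each $q'(J)$ separately. This gives

$$\Phi(G+z\mathbf 1_U)-\Phi(G)\le\sum_J\sup_{y\ge0}\{zy-wB_r(y,q_J)\}.\tag{6}$$

When $x=z\alpha_J<1$, differentiation shows that the supremum equals
$$\frac{zq_J}{1-x}\quad(r=2),\qquad\qquad zq_J\,\frac{1-x/3}{(1-2x/3)^2}\quad(r=3).$$

(i) For $z>0$ both values are at most $zq_J/(1-x)$, since $(1-x)(1-x/3)\le(1-2x/3)^2$. Put $y=Q_k+\xi$ and take $z=1/y$ in (6). Then
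$$\Phi(G+u_k/y)-\Phi(G)\le\sum_J\frac{q_J}{y-\alpha_J}\le\frac{Q_k}y+\frac{2\sum_Jq_J\alpha_J}{y^2}\le\frac{Q_k+\xi}{y}=1.$$
Comparing with (2) gives $P_k\le y$.

(ii) Put $h=1/P_k$. Apply (6) with $z=-h$ and $U=\{1,\dots,k-1\}$, using the singleton terms with $r=3$ and weight $\omega\beta$. These have $\alpha_J\le1/(\omega\beta)$. Since $(1+s/3)/(1+2s/3)^2\ge1-s$ for $s\ge0$,
$$1=h+\Phi(G-h\mathbf 1_U)-\Phi(G)\le hQ_k+\frac{h^2(1-Q_k)}{\omega\beta}.$$
Multiply by $P_k^2$. ∎

The next lemma removes the dependence on $K$.

**Lemma 5.** *Let $I=(s,s']$, $r\in\{2,3\}$ and $b>0$. Suppose $\Psi$ contains $bF_r^I$ together with terms $wf_r(q(J))$, $w\ge b$, whose sets partition the sensors to the right of $I$. Then*
$$\int_I(P-Q)\le\frac{31\,|I|\,Q(s)^{1/r}}{b}.$$

*Proof.* Put $\rho=Q(s)$ and $\varepsilon=\rho^{1/r}/b$. If $\rho=0$, no sensor lies beyond $s$ and the claim is trivial.

Otherwise let $n_0\ge0$ be the least integer with $2^{n_0}\ge\rho/\varepsilon$. Let $\Theta$ be the set of left endpoints of $\mathcal D_{n_0}(I)$. Both tails are nonincreasing, and $Q$ drops by at most $\rho$ across $I$. Therefore

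$$\frac1{|I|}\int_I(P-Q)\le\varepsilon+2^{-n_0}\sum_{\theta\in\Theta}\big(P(\theta)-Q(\theta)\big).\tag{7}$$

Fix $\theta\in\Theta$ with $Q(\theta)>0$; the other points contribute zero. Partition the sensors beyond $\theta$ using the given sets to the right of $I$ and the maximal dyadic subintervals of $I$ contained in $(\theta,s']$. Ignore empty sets.

The interval $I$ itself and the sets to its right have $\alpha_J\le\varepsilon$. Call the other pieces *inner*. An inner piece belongs to $\mathcal D_n(I)$ for some $1\le n\le n_0$, and satisfies

$$\alpha_J=2^{2n/3}\varepsilon\,(q_J/\rho)^{1/r}\le2^{2n/3}\varepsilon\,(q_J/\rho)^{1/3}.\tag{8}$$

It is the right half of its parent. Writing it as $(x,x+|J|]$, it is used only when $x-|J|<\theta\le x$, which is a fraction $2^{-n}$ of $\Theta$.

Set
$$\xi=2\varepsilon+\sum_{J\text{ inner}}\left(\frac{2q_J\alpha_J}{Q(\theta)}+\frac{2\alpha_J^3}{(Q(\theta)+2\varepsilon)^2}\right).$$
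The first condition of Lemma 4(i) holds because $2\alpha\le y+2\alpha^3/y^2$ for all $\alpha,y>0$; take $y=Q(\theta)+2\varepsilon$. The second holds because the pieces that are not inner contribute at most $2\varepsilon Q(\theta)$. Hence $P(\theta)-Q(\theta)\le\xi$.

It remains to average $\xi$ over $\Theta$. Let $Q_J$ be the value of $Q$ at the left endpoint of $J$, so that $q_J\le Q_J\le Q(\theta)$. For fixed $n$, the intervals $(Q_J-q_J,Q_J]$ are disjoint subsets of $(0,\rho]$. Consequently
$$\sum_{J\in\mathcal D_n(I)}\frac{q_J^{4/3}}{Q_J}\le\int_0^\rho x^{-2/3}dx=3\rho^{1/3},\qquad\sum_{J\in\mathcal D_n(I)}\frac{q_J}{(Q_J+2\varepsilon)^2}\le\frac1{2\varepsilon}.$$
With (8), this bounds the right side of (7) by
$$3\varepsilon+\sum_{n=1}^{n_0}2^{-n}\Big(6\cdot2^{2n/3}\varepsilon+4^n\frac{\varepsilon^2}\rho\Big)\le3\varepsilon+24\varepsilon+4\varepsilon .$$
The last step uses $\sum_{n\ge1}2^{-n/3}<4$, and $2^{n_0}<2\rho/\varepsilon$ when $n_0\ge1$. ∎

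### B.3 Arbitrary sequences

Lemma 5 with $I=(-D,D]$, $r=3$ and $b=\beta_t$ gives

$$W_t\le62\sqrt{D/t}.\tag{9}$$

By Lemma 3, (4) and (5), $R_T\le124\sqrt{DT}+24\beta_T\le150\sqrt{DT}$. This proves part (a).

### B.4 I.i.d. samples

Below, $B$ denotes a constant that depends only on the instance and may change from line to line. Put
$$\bar\Delta_t=\sum_kp_t(k)\Delta_k,\qquad\sigma_t=1-p_t(k^*).$$
Then $R_T=\sum_t\mathbb E\bar\Delta_t$ and $\sigma_t\le\bar\Delta_t/\Delta_{\min}$. The finitely many rounds with $\omega\beta_t<4$ contribute at most $B$ to Lemma 3. We bound the contributions of the remaining rounds.

*Step 1: sensors up to $k^*$, and the regularizer $H_0$.* Suppose $\sigma_t\le1/2$ and $k\le k^*$. Then $P_{t,k}\ge1-\sigma_t\ge1/2$, and Lemma 4(ii) gives
$$P_{t,k}-Q_{t,k}\le\frac{2(1-Q_{t,k})}{\omega\beta_t}\le\frac{1-Q_{t,k}}2.$$
It follows that $1-Q_{t,k}\le2\sigma_t$, and then that $P_{t,k}-Q_{t,k}\le4\sigma_t/(\omega\beta_t)$. Also $Q_t(d_{k^*})\le P_t(d_{k^*})\le\sigma_t$. Hence

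$$\int_0^{d_{k^*}}(P_t-Q_t)\le\frac{B\sigma_t}{\sqrt t},\qquad1-q_t(k^*)\le3\sigma_t.\tag{10}$$

When $\sigma_t>1/2$, the first inequality in (10) follows from (9) and the second is trivial.

Now $f_3(x)\le\frac94\min\{x^{2/3},1-x\}$. Use the first bound for sets that miss $k^*$ and the second for sets that contain it. Since $H_0$ is a finite sum of terms, (10) gives

$$(\beta_t-\beta_{t-1})H_0(q_t)\le B\sigma_t^{2/3}/\sqrt t.\tag{11}$$

*Step 2: sensors beyond $k^*$.* Call round $t$ *good* if
$$\sum_{s\le t}(\beta_s-\beta_{s-1})\mathbf 1\{a_{s-1}=k^*\}\ge\beta_t/2.$$
In a good round, $\Psi_t$ contains $\frac12\beta_tH_{k^*}$. Write $I_m=I_{k^*,m}$ and
$$\Sigma_t=\sum_{m\ge1}\sqrt{2^{-m}D\;q_t(I_1\cup\dots\cup I_m)}.$$

Apply Lemma 5 to $I_m$ with $r=2$ and $b=2^{-m/2}\beta_t/2$. The sensors to its right are partitioned by $I_1,\dots,I_{m-1}$, whose terms with $n=0$ have weight at least $b$. Summing over $m$ gives, in good rounds,
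$$\int_{d_{k^*}}^D(P_t-Q_t)\le62\,\Sigma_t/\sqrt t.$$
In every round, (5) and $\beta_t-\beta_{t-1}\le\sqrt{D/t}$ give $(\beta_t-\beta_{t-1})H_{k^*}(q_t)\le19\,\Sigma_t/\sqrt t$.

Let $\delta_m$ be the least gap of a sensor in $I_m$, with $\delta_m=\infty$ if there is none. We can write
$$\Gamma=\int_0^{D-d_{k^*}}\frac{dx}{\min\{\Delta_j:d_j-d_{k^*}\ge x\}}.$$
If $I_m$ contains a sensor, then $(2^{-m-1}D,2^{-m}D]$ lies in the range of integration, and the integrand is at least $1/\delta_m$ there. Thus $\sum_m2^{-m}D/\delta_m\le2\Gamma$.

Since $Q_t\le P_t$, we have $\sqrt{q_t(I_1\cup\dots\cup I_m)}\le\sum_{l\le m}\sqrt{p_t(I_l)}$. Exchanging the sums and applying Cauchy–Schwarz gives
$$\Sigma_t\le(2+\sqrt2)\sum_m\sqrt{2^{-m}D\,p_t(I_m)}\le(2+\sqrt2)\sqrt{2\Gamma\bar\Delta_t}.$$
The two contributions of this step therefore total at most $400\sqrt{\Gamma\bar\Delta_t/t}$.

*Step 3: the remaining contributions.* Let $V=\sum_{t\le T}(\beta_t-\beta_{t-1})\mathbf 1\{a_{t-1}\ne k^*\}$. By (5), the regularizers $H_{a_{t-1}}$ with $a_{t-1}\ne k^*$ contribute at most $19V$.

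A round that is not good has $\beta_t<2V$. Summing (9) up to the last such round shows that their values $W_t$ total at most $248V$. Moreover,
$$\mathbb EV\le1+\sum_{t\le T}\mathbb E\sigma_t/\sqrt t.$$

*Step 4: conclusion.* Insert these bounds into Lemma 3 and use $\sigma_t\le\sigma_t^{2/3}\le B\bar\Delta_t^{2/3}$. This gives
$$R_T\le B+\mathbb E\sum_{t=1}^T\Big(400\sqrt{\Gamma\bar\Delta_t/t}+B\bar\Delta_t^{2/3}/\sqrt t\Big).$$
By Young's inequality, the first summand is at most $\bar\Delta_t/4+160000\,\Gamma/t$, and the second is at most $\bar\Delta_t/4+Bt^{-3/2}$. Hence $R_T\le R_T/2+160000\,\Gamma\ln T+B$, which proves part (b). ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $U_t$ be independent and uniform on $(0,1)$. Put $Y_t=1$ and $\hat Y_t^k=\mathbf 1\{U_t<d_k\}$. Dominance holds, and every policy has expected total gain zero.

The better of actions 1 and $K$ gains $X_+$, where $X=\sum_t(\mathbf 1\{U_t<D\}-D)$. We have $\mathbb EX=0$, $\mathbb EX^2=vT$ and $\mathbb EX^4\le3(vT)^2+vT$. By Hölder's inequality,
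$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\tfrac14\min\{vT,\sqrt{vT}\}.$$
Some fixed sequence therefore forces at least this regret. ∎

*Proof of Proposition 2.* For $k>k^*$, let $\underline\Delta_k=\min_{j\ge k}\Delta_j$, which is nondecreasing in $k$. Let group $m$ consist of the sensors with $\underline\Delta_k\in(2^{-m-1},2^{-m}]$.

A nonempty group is a run $\{i,\dots,k\}$, and its last sensor satisfies $\Delta_k=\underline\Delta_k\le2^{-m}$. Write $i_m=i$ and $\ell_m=d_k-d_{i-1}$. By Lemma 1,
$$\Pr\{i\le\tau_t\le k\}+\Delta_k=\ell_m+\Delta_{i-1}\ge\ell_m.$$
Also $\Delta_k\le D\le1/4$, $\ell_m\le1/4$ and $\Pr\{\tau_t=\infty\}\ge1-\gamma_1\ge1/2$.

Form a second symmetric instance by moving mass $\delta$, slightly larger than $\Delta_k$, from $\{\tau_t=\infty\}$ to $\{i\le\tau_t\le k\}$. Spread it in proportion to the existing masses, or place it at $k$ if these vanish. Actions below $i$ keep their feedback laws and expected gains, and action $k$ now beats all of them.

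Bounding relative entropy by the $\chi^2$ divergence, we may apply Lemma 2 with
$$\kappa=\frac{\delta^2}{\ell_m}+\frac{\delta^2}{1/2-\delta}.$$
As $\delta\downarrow\Delta_k$, this tends to a value at most $2\Delta_k^2/\ell_m$. Hence $\liminf\mathbb EN_{i_m}/\ln T\ge4^m\ell_m/2$.

Every $j>k^*$ satisfies $\sum_{m:\,i_m\le j}2^{-m}\le4\underline\Delta_j\le4\Delta_j$, where the sum is over nonempty groups. So $R_T\ge\frac14\sum_m2^{-m}\mathbb EN_{i_m}$, and
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac18\sum_m2^m\ell_m\ge\frac\Gamma{16}.\qquad∎$$

## D Proof of Theorem 3

Run the policy of Section 5.2 with vectors indexed by the $N$ maps $\phi$. In round $t$, use $d(\phi)=d_{\phi(x_t)}$ and $u_k(\phi)=\mathbf 1\{\phi(x_t)\ge k\}$. Use the fixed potential
$$\Phi(G)=\eta^{-1}\ln\sum_\phi e^{\eta G(\phi)}.$$
If $u_k=0$, set $P_{t,k}=0$. The estimates remain unbiased, because no map then gains from a disagreement at $k$.

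Let $q_t=\nabla\Phi(G_t)$ and $Q_{t,k}=\langle q_t,u_k\rangle$. Convexity gives $\Phi(G_t)\le\Phi(S_{t-1})-\langle q_t,d\rangle$. The proof of Lemma 3 therefore bounds the regret by
$$\frac{\ln N}\eta+\mathbb E\sum_{t=1}^T\sum_{k\ge2}c_k(P_{t,k}-Q_{t,k}).$$

Suppose $Q=Q_{t,k}>0$ and put $y=Q+\eta/2$. The inequality $\ln(1+s)\ge s/(1+s/2)$ for $s\ge0$ gives $\eta/y\le\ln(1+\eta/Q)$. Hence
$$\Phi(G_t+u_k/y)-\Phi(G_t)=\eta^{-1}\ln\big(1+Q(e^{\eta/y}-1)\big)\le\eta^{-1}\ln(1+\eta)\le1.$$
By (2), $P_{t,k}\le Q_{t,k}+\eta/2$. The regret is thus at most $(\ln N)/\eta+\eta DT/2$. Choosing $\eta=\sqrt{2\ln N/(DT)}$ completes the proof. ∎
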